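\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tabularx,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\err}{\operatorname{err}}
\newcommand{\heavy}{\operatorname{heavy}}
\newcommand{\lf}{\mathsf{l}}
\newcommand{\rg}{\mathsf{r}}

\title{How even can the split be?\\ A Quasi-Polynomial Approximation Scheme for Connected Bipartitions, with an Application to Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy with multiple delegation options, it is NP-hard to decide whether one of three alternatives can win under plurality, because this requires splitting the remaining votes evenly between its opponents. If approval among delegating agents is reciprocal, then such splits are partitions of an undirected graph into two connected parts. We show that, for every connected undirected $n$-vertex graph with nonnegative vertex weights, all attainable part weights can be approximated up to an $\varepsilon$ fraction of the total weight in time $2^{(\log n/\varepsilon)^{O(1)}}$. This gives a quasi-polynomial-time approximation scheme for balanced connected bipartition, whose best known ratio has been Chleb\'ikov\'a's $4/3$ since 1996. In particular, the problem is not APX-hard unless NP has quasi-polynomial-time algorithms. For reciprocal elections with three alternatives, we approximate the largest possible lead of an alternative up to an $\varepsilon$ fraction of the electorate in the same time. Without reciprocity, this task is NP-hard for a constant $\varepsilon$.
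\end{abstract}

\section{Introduction}

In liquid democracy, a vote can be handed from agent to agent until it reaches someone who casts it. If agents may name several acceptable representatives, as proposed by G\"olz et al.~\cite{golz}, then the same ballots can be resolved into many delegations, and these need not agree on the winner. Bentert, Boehmer, Rymar, and Tannenberg~\cite{bbrt} asked how hard it is to tell whether a given alternative can win. For plurality, they proved NP-hardness with only three alternatives. The hardness comes from their \textsc{Equal Power Delegation} problem: the designated alternative wins only if the other votes are divided exactly evenly between its two opponents.

Such an election is decided by a single vote. Is it still hard to find a winning delegation if some delegation wins by one percent of the electorate? With one-way approvals, it is (Proposition~\ref{pr:hard}). We therefore consider \emph{reciprocal} approvals, which arise, for example, when delegating agents accept all their neighbors in a social network. The supporters of an alternative then form a connected set, and the question becomes a classical one: how evenly can a vertex-weighted graph be divided into two connected parts?

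Chleb\'ikov\'a~\cite{chleb} gave a $4/3$-approximation for maximizing the weight of the lighter part. To our knowledge, neither a better ratio nor a constant-factor lower bound has been found since. The difficulty lies in a few heavy vertices, which correspond to agents with many followers. We can guess the side of each of them, but we must then join them by disjoint trees. These trees have weight themselves, and they also cut other vertices off from the opposite side. We show that both effects can be controlled to any accuracy in quasi-polynomial time.

\paragraph{Related Work.}
Finding an exactly balanced connected bipartition is NP-hard~\cite{df}. Chleb\'ikov\'a~\cite{chleb} extended this to additive error $n^{1-\eta}$ for every $\eta>0$, and Chataigner et al.~\cite{csw} ruled out a fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$. For minimizing the heavier part, Chleb\'ikov\'a's algorithm has ratio $5/4$; see Chen et al.~\cite{cclxz} for an overview. Under connectivity assumptions, the Gy\H{o}ri--Lov\'asz theorem provides parts of prescribed sizes, and Hajiaghayi et al.~\cite{hjkm} recently found them in polynomial time. With weights, such results lose the weight of a heaviest vertex, which is the loss that we have to avoid. Zhao and Xiao~\cite{zx} find a fixed number of disjoint paths of minimum total length in polynomial time, but that objective does not count the vertices that the paths cut off.

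Our proof borrows several ideas. It follows the irrelevant-vertex method of Robertson and Seymour~\cite{rs} in distinguishing flat walls from clique minors, and it uses tight concentric cycles as in Adler et al.~\cite{akklst}. We also use shortest exchange cycles from matroid intersection~\cite{lawler}, rerouting in the style of Pym~\cite{pym}, heavy-path decompositions~\cite{st}, and minimal well-linked subgraphs in the spirit of Chekuri and Chuzhoy~\cite{cc}.

\paragraph{Our Contribution.}
Our main result (Theorem~\ref{th:main}) approximates the whole set of weights of connected bipartitions of an undirected graph. Table~\ref{tab} lists its consequences.

\begin{table}[t]
\caption{Summary of results. The earlier ratios are achieved in polynomial time. Our algorithms take time $2^{(\log n/\varepsilon)^{O(1)}}$, where $n$ is the number of vertices or agents.}\label{tab}
\centering\small
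\begin{tabular}{l|cc}
 & Previously & This paper\\\hline
Connected bipartition, max-min & ratio $4/3$ & ratio $1+\varepsilon$ (Cor.~\ref{co:bcp})\\
Connected bipartition, min-max & ratio $5/4$ & ratio $1+\varepsilon$ (Cor.~\ref{co:bcp})\\\hline
Vote counts, two alternatives, reciprocal & & error $\varepsilon n$ (Th.~\ref{th:win})\\
Largest lead, three alternatives, reciprocal & & error $\varepsilon n$ (Th.~\ref{th:win})\\
Largest lead, three alternatives, general & NP-hard & NP-hard for error $n/40$ (Pr.~\ref{pr:hard})
\end{tabular}
\end{table}

The algorithm contracts connected sets until small separators suffice for dynamic programming. In Section~\ref{sec:nest}, we show that the center of a deep planar region can be contracted at little cost. The main tool is an exchange argument that simplifies a bipartition while letting us choose the direction in which weight moves, so that these changes do not accumulate. In Section~\ref{sec:board}, we treat regions in which the two parts can cross each other. There we can contract a constant fraction of the weight into few vertices. Section~\ref{sec:alg} shows that one of these cases applies whenever there is no small separator, and Section~\ref{sec:win} returns to elections.

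\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $w(X)=\sum_{v\in X}w(v)$.

\paragraph{Graph theory.}
Graphs other than election graphs are undirected. For a vertex set $X$, let $\partial X$ be the set of its neighbors outside $X$. A \emph{connected bipartition} is a partition $(V_1,V_2)$ of the vertices into two nonempty connected sets. The vertices of $V_i$ have \emph{color} $i$. \emph{Contracting} a connected set replaces it by one vertex of the same total weight. A connected bipartition of the contracted graph yields one of the original graph with the same weights.

A \emph{separation} is a pair $(X,Y)$ of sets that cover the vertices and have no edge between $X\setminus Y$ and $Y\setminus X$. Its \emph{order} is $|X\cap Y|$. A \emph{model} of a graph $F$ consists of disjoint connected \emph{branch sets}, one per vertex of $F$, that are adjacent whenever the corresponding vertices are. A \emph{bramble} is a family of connected sets any two of which intersect or are adjacent. Its \emph{order} is the least size of a set meeting all members. The largest order of a bramble is the treewidth plus one~\cite{seth}. A set $Z$ is \emph{well-linked} if any two disjoint subsets of equal size $k$ are joined by $k$ disjoint paths. This forces treewidth $\Omega(|Z|)$.

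\paragraph{Walls and flows.}
We use walls as defined in~\cite{ktw}. An $R$-wall has $R$ horizontal and $R$ vertical paths, and we call the intersection of a horizontal and a vertical path a \emph{crossing}. The wall has a model of the $R\times R$ grid with one crossing in each branch set. Conversely, a model of the $2R\times2R$ grid contains an $R$-wall. We rely on the following three results.

\begin{fact}[Gorsky et al.~{\cite[Theorem 1.1]{gstw}}]\label{f:grid}
A graph with no $K_t$ minor and no $k\times k$ grid minor has treewidth $O(t^2k+t^{2304})$.
\end{fact}

\begin{fact}[Kawarabayashi et al.~{\cite[Theorem 1.9]{ktw}}]\label{f:flat}
Let $R=49152t^{24}(60t^2+r)$. Given an $R$-wall in a graph $H$, one can find in polynomial time either a model of $K_t$ with a crossing in every branch set, or a set $A$ of at most $12288t^{24}$ vertices and an $r$-subwall that is flat in $H-A$.
\end{fact}

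Flatness is certified by a separation $(X,Y)$ of $H-A$ and a graph $H_0$ drawn in a disc with $X\cap Y$ on the boundary. Here $Y$ contains the subwall, and $X\cap Y$ lies on its outer cycle and includes its pegs. The graph $H_0$ arises from $H[Y]$ by repeatedly deleting a part that is cut off by at most three vertices and connects them, and making these vertices a clique. We may take $Y$ to be connected. Call the components of $H[Y]-V(H_0)$ \emph{flaps}. We need two standard consequences.
\begin{itemize}
\item[(F1)] The neighbors of a flap in $H-A$ form a clique of $H_0$ with at most three vertices. Every edge of $H_0$ is an edge of $H$ or joins two neighbors of a flap.
\item[(F2)] Disjoint concentric cycles in the interior of the subwall become disjoint nested cycles of $H_0$ when their passages through flaps are replaced by edges.
\end{itemize}

\begin{fact}[Chen et al.~{\cite[Theorem 20]{cklrsv}}]\label{f:flow}
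Suppose that nonnegative vertex demands can be routed fractionally to $k$ sinks with at most $c$ units at every vertex. Then one can find in polynomial time disjoint trees, rooted at the sinks and covering all demands, each of total demand at most $(1+\ln k)c$.
\end{fact}

\paragraph{Elections.}
As in~\cite{bbrt}, an \emph{election graph} is a directed graph in which every vertex can reach a sink. Sinks are \emph{alternatives}, and the other vertices are \emph{agents}. A \emph{delegation} keeps one outgoing arc per agent and has no cycle. Each agent then votes for the alternative that it reaches. The \emph{lead} of an alternative is its number of votes minus the largest number received by another alternative. Thus, plurality winners are the alternatives with nonnegative lead.

A \emph{direct voter} is an agent whose only outgoing arc leads to an alternative. An election graph is \emph{reciprocal} if every arc between two agents that are not direct voters is accompanied by its reverse arc.

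\section{Connected Bipartitions}\label{sec:setup}

We first state the graph problem that underlies all our algorithms.

\begin{center}
\begin{minipage}{0.95\textwidth}
\textsc{Connected Bipartition Weights}\\[4pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & A connected graph $G=(V,E)$ with $n$ vertices, nonnegative rational vertex weights $w$, distinct vertices $r_1,r_2$, and $\varepsilon\in(0,1)$.\\
\textbf{Task:} & List connected bipartitions with $r_i\in V_i$ such that, for every connected bipartition $(V_1^*,V_2^*)$ with $r_i\in V_i^*$, some listed one has $|w(V_1)-w(V_1^*)|\le\varepsilon w(V)$.
\end{tabularx}
\end{minipage}
\end{center}

\begin{theorem}\label{th:main}
\textsc{Connected Bipartition Weights} can be solved deterministically in time $2^{(\log n/\varepsilon)^{O(1)}}$, after polynomial-time preprocessing.
\end{theorem}

The proof ends in Section~\ref{sec:alg}. We begin by normalizing the instance.

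\paragraph{Preprocessing.}
Adding the edge $r_1r_2$ does not change the relevant bipartitions. A vertex outside the block containing this edge always has the color of the cut vertex through which it reaches the block. We move its weight to that cut vertex and keep only the block. Unless the instance is trivial, $G$ is now $2$-connected and has positive weight.

Let $\delta=1/\lceil5/\varepsilon\rceil$ and replace each weight by $1+\lfloor nw(v)/(\delta w(V))\rfloor$. This changes the share of any set in the total weight by at most $\delta$. The new total $W$ lies between $n/\delta$ and $n/\delta+n$, and it suffices to achieve error $3\delta W$. Put
\[
K=2+1/\delta\qquad\text{and}\qquad\lambda=\lceil\log_2W\rceil .
\]
A number is \emph{small} if it is bounded by a fixed polynomial in $K$ and $\lambda$. Each small parameter below is a computable function of $K$ and $\lambda$.

The \emph{terminals} are $r_1$, $r_2$, and the vertices of weight more than $\delta W$. There are at most $K$ of them, and we never contract a set containing one. The \emph{shadow} of a set $X$ is the union of $X$ and all components of $G-X$ without a terminal. A graph is \emph{tame} if the shadow of every nonterminal vertex weighs at most $\delta W$. The initial graph is tame because it is $2$-connected. Contracting disjoint terminal-free connected sets whose shadows weigh at most $\delta W$ preserves tameness.

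\paragraph{The error.}
For the analysis, fix $(V_1^*,V_2^*)$ and let $x=w(V_1^*)$. A connected bipartition is \emph{feasible} if it colors the terminals as $(V_1^*,V_2^*)$ does. From now on, $G$ denotes the current contraction of the normalized graph, and
\[
\err(G)=\max\Bigl\{\delta W,\ \min_{(V_1,V_2)\text{ feasible}}|w(V_1)-x|\Bigr\}.
\]
Initially, $\err(G)=\delta W$. Tameness lets us move between bipartitions in light steps, by the greedy procedure that also underlies~\cite{chleb}.

\begin{lemma}\label{le:sweep}
Let $X_1,X_2$ be disjoint nonempty connected sets that together contain all terminals. Let $Y_i$ be the component of $G-X_{3-i}$ containing $X_i$. There is a sequence of connected bipartitions with $X_i\subseteq V_i$ that starts with $V_2=Y_2$ and ends with $V_1=Y_1$, and in which each step moves a subset of the shadow of one nonterminal vertex from $V_2$ to $V_1$.
\end{lemma}
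\begin{proof}
The complement of $Y_2$ is connected, since every component of $G-X_1$ is adjacent to $X_1$. As long as $V_1\ne Y_1$, some $u\in V_2\setminus X_2$ is adjacent to $V_1$. Let $P(u)$ consist of $u$ and the components of $G[V_2]-u$ that avoid $X_2$, and choose $u$ with $P(u)$ minimal. No other $u'\in P(u)$ is adjacent to $V_1$, as $P(u')\subsetneq P(u)$. Hence $P(u)$ lies in the shadow of $u$. Moving it to $V_1$ keeps both parts connected.
\end{proof}

\section{Planar Regions}\label{sec:nest}

In this section, we contract the center of a planar region that is surrounded by many cycles. The graph outside the region is arbitrary.

\subsection{An Exchange Argument}

We start with the situation in which the two colors cross a grid in alternating columns. Let $M=12K+4$.

\begin{lemma}\label{le:comb}
Consider a connected bipartition of a graph of total weight at most $W$. Let the vertices $v_{i,h}$, $0\le i,h\le M+1$, form a grid subgraph with column index $i$. Suppose that the columns are monochromatic with alternating colors, and that for $h\in[M]$ the only neighbors of $v_{i,h}$ of its own color are $v_{i,h\pm1}$. Let at most $K+1$ vertices outside the grid be marked, and let $a$ be either color.

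Then there is a connected bipartition in which two neighbors in some row have the same color, and which differs outside the grid only on a set of unmarked vertices that had color $a$ and weighs at most $\delta W$.
\end{lemma}
\begin{proof}
The \emph{interior} of column $i\in[M]$ is $\{v_{i,h}:h\in[M]\}$. If its deletion leaves its color class connected, we recolor $v_{i,1}$ and are done. So assume that deleting the interior always leaves two components, the \emph{lower side} containing $v_{i,0}$ and the \emph{upper side} containing $v_{i,M+1}$. Let $\lf(i),\rg(i)\in\{\text{lower},\text{upper}\}$ be the sides containing columns $i-2$ and $i+2$, where these exist.

\textbf{Exchanges inside the grid.}
Choose distinct heights $h_1,\dots,h_M\in[M]$. For $i,j\in[M]$ of opposite parity, draw an arc $j\to i$ if $v_{i,h_i}$ separates $v_{j-1,h_j}$ from $v_{j+1,h_j}$ in their color class. Suppose that this digraph has a cycle. Take a shortest one and recolor $v_{i,h_i}$ for every $i$ on it.

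The vertices that a color class loses are cut vertices of degree two, so they split the class into components arranged in a tree. Each vertex $v_{j,h_j}$ that the class gains joins its two row neighbors. As the cycle has no chord, these are separated by exactly one lost vertex, namely that of the successor of $j$. Hence the two components next to each lost vertex are joined again. Both classes stay connected, and we are done.

We may therefore assume that no choice of heights gives a cycle. The arc $i\to i+1$ is present exactly if $h_{i+1}$ lies in direction $\lf(i+1)$ from $h_i$. Likewise, $i+1\to i$ is present exactly if $h_i$ lies in direction $\rg(i)$ from $h_{i+1}$. Since they cannot both be present,
\begin{equation}\label{eq:sides}
\rg(i)=\lf(i+1)\qquad\text{for all }i\in[M-1].
\end{equation}
Moreover, the comparisons between consecutive heights can be prescribed freely, so we can create a directed path from any $i$ to any $j$. Consequently, for $i,j\in[M]$ of opposite parity with $|i-j|\ge3$, column $i$ does not separate columns $j-1$ and $j+1$.

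\textbf{Giving up a light set.}
Let $J\subseteq[M]$ index the columns of color $a$. By the last observation, all columns of $J$ to the left of $i\in J$ lie on side $\lf(i)$, and all those to its right lie on side $\rg(i)$. A \emph{part} is a component of color $a$ that remains after deleting the interiors of all columns in $J$.

Omit the first and last column of $J$ and group the rest into $2K$ triples $i,i+2,i+4$. We assign parts to each triple. If one of its columns $j$ has $\lf(j)=\rg(j)$, then the other side of $j$ is a part touching no other column of $J$, and we take this part. Otherwise, one part touches exactly the columns $i$ and $i+2$ of $J$, another touches exactly $i+2$ and $i+4$, and we take both. Different triples receive disjoint sets. At most $K+1$ of these contain a marked vertex, and at most $K-2$ weigh more than $\delta W$. Choose a triple for which neither happens.

In the first case, recolor its part and the interior of column $j$. Both classes stay connected.

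In the second case, give $v_{i+1,2}$ and $v_{i+3,2}$ color $a$. Give the other color to the component of the old class $a$ between $v_{i,2}$ and $v_{i+4,2}$, except for $v_{i+2,2}$. Color $a$ is now connected through row $2$. The other class has been cut into three components, each containing one of the four halves of columns $i+1$ and $i+3$. The upper halves are joined through $v_{i+2,3}$ and the lower halves through $v_{i+2,1}$, and every vertex that this class gained is connected to one of these two vertices. Finally, \eqref{eq:sides} gives
\[
\rg(i+1)=\lf(i+2)\ne\rg(i+2)=\lf(i+3).
\]
So the middle one of the three components contains both an upper and a lower half, and the class is connected.
\end{proof}

\subsection{Contracting a Nest}

A \emph{nest} in $G$ consists of a plane graph $H_0$ on a subset of $V(G)$, disjoint connected sets outside $V(H_0)$ called \emph{flaps}, and disjoint \emph{rings} $C_0,\dots,C_m$ in $H_0$. The ring $C_0$ is a single vertex, and every other ring is a cycle enclosing its predecessor. Let $U_j$ be the set of vertices of $H_0$ on or inside $C_j$. Let $\Delta_j$ be the union of $U_j$ and the flaps adjacent to it. We require the following.
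\begin{itemize}
\item[(N1)] The neighbors of each flap form a clique of $H_0$ that has at most three vertices and meets $U_m$.
\item[(N2)] Every edge of $G$ at $U_m$ belongs to $H_0$ or enters a flap. Every edge of $H_0$ at $U_m$ belongs to $G$ or joins two neighbors of a flap.
\item[(N3)] No path of $H_0$ joins two vertices of $C_j$ through the open region between $C_{j-1}$ and $C_j$.
\item[(N4)] The \emph{body} $\Delta_m$ contains no terminal and weighs at most $\delta W$.
\end{itemize}
Condition (N3) can always be enforced by shrinking $C_1,C_2,\dots$ in this order. Each $\Delta_j$ is connected, because $G$ is connected and $C_j$ separates its inside from the terminals.

\begin{lemma}\label{le:nest}
There is a small $f$ with the following property. If a tame graph $G$ has a nest with $m\ge\ell+f$, where $\ell\ge1$, then contracting $\Delta_\ell$ preserves tameness and increases $\err$ by at most $w(\Delta_{\ell+f}\setminus\Delta_\ell)$.
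\end{lemma}
\begin{proof}
By forgetting outer rings and their flaps, assume that $m=\ell+f$. All vertices outside the body lie in the same component of $G-\Delta_\ell$ as $C_m$. Thus the shadow of $\Delta_\ell$ lies in the body, which gives tameness.

Take a feasible bipartition closest to the target. After possibly exchanging the colors and replacing $x$ by $W-x$, we have $w(V_1)\ge x$. If $\Delta_\ell\subseteq V_1$, there is nothing to prove. Otherwise, color $2$ occurs on $C_{\ell+1}$, which separates $\Delta_\ell$ from the terminals.

Obtain $G'$ by deleting the flaps and turning their neighborhoods into cliques. The edges of $G'$ at $U_m$ are exactly those of $H_0$. Feasible bipartitions of $G$ restrict to feasible bipartitions of $G'$. Conversely, one of $G'$ extends to $G$ if we give each flap a color held by at least half of its neighbors.

Call a feasible bipartition of $G'$ \emph{admissible} if color $2$ occurs on $C_{\ell+1}$ and
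\[
|w(V_1\setminus U_m)-x|\le\err(G).
\]
Our bipartition restricts to an admissible one, since $w(V_1)\ge x$ and $w(\Delta_m)\le\delta W$. A \emph{segment} is a maximal monochromatic connected portion of a ring. Let $a_j$ be the number of segments of $C_j$, and choose an admissible bipartition minimizing $\sum_ja_j$. We will show that $a_{\ell+2}\le2$.

\textbf{Links between segments.}
Two distinct segments are \emph{linked} if a monochromatic path joins them through the open region between two consecutive rings. If they lie on different rings, the inner one is a \emph{parent} of the outer one, which is its \emph{child}. By (N3), a link between two segments of the same ring runs outside that ring. Planarity gives three observations.
\begin{itemize}
\item[(a)] If a segment of $C_j$ has two parents, then some segment of $C_{j-1}$ has no child.
\item[(b)] If a segment of $C_{j-1}$ has two children, then some segment of $C_j$ has no parent.
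\item[(c)] If two segments of $C_j$ are linked, then some segment of $C_j$ has neither a child nor a link to another segment of $C_j$.
\end{itemize}
Indeed, in each case a monochromatic path joins two segments of one ring within a closed annulus. Together with an arc of that ring, it bounds a region whose interior avoids the other ring of the annulus. The arc contains a segment of the opposite color, and this segment cannot reach the other ring through the annulus. For (c), choose the link so that the region is minimal.

Minimality gives a fourth observation.
\begin{itemize}
\item[(d)] Let $j<m$ and $a_j\ge2$. A segment $S$ of $C_j$ is linked to at least two segments, unless it is the only segment of color $2$ on $C_{\ell+1}$.
\end{itemize}
Otherwise, deleting $S$ from its color class cuts off only vertices lying strictly between rings. Recoloring these vertices and $S$ preserves admissibility and decreases $a_j$.

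We claim that, for $j<m$, every segment of $C_j$ has a child and no two segments of $C_j$ are linked. Consider a first ring $C_j$ where this fails. By (c), one of its segments has neither a child nor a link within $C_j$. By (a), this segment has at most one parent. It is not the only segment of its color on $C_j$, because that color must leave the disc to reach its terminal. This contradicts (d). The claim follows, and (a) now shows that every segment has at most one parent. In particular, $a_j$ is nondecreasing.

\textbf{Growth of the number of segments.}
Suppose that $a_{\ell+2}\ge4$. If $a_j>a_{j-1}$, then some segment of $C_j$ has no parent, by counting and (b). If also $a_j\ge4$ and $j<m$, then this segment has two children by (d), so $a_{j+1}>a_j$. Starting at the first ring with at least four segments, we obtain $a_j\ge2(M+3)$ for all $j\ge\ell+2+2(M+3)$.

Let $\theta=1/(6(M+3)^2)$ and suppose that $a_{j+M+1}\le(1+\theta)a_j$ for such a $j$. From each segment of $C_j$, follow children out to $C_{j+M+1}$. This gives $a_j$ disjoint chains, which meet all these rings in the same cyclic order. At most $(M+1)\theta a_j$ segments of these rings lie on no chain. Such a segment \emph{spoils} the at most three chains containing its parent or its neighbors on its ring. Since
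\[
a_j\ge(M+3)\bigl(3(M+1)\theta a_j+1\bigr),
\]
there are $M+2$ consecutive unspoiled chains.

Contract every segment. Contract each monochromatic component of the vertices strictly between rings into an adjacent segment of its color. The unspoiled chains now form a grid as in Lemma~\ref{le:comb}. Count only weight outside $U_m$, and mark the terminals and one segment of color $2$ on $C_{\ell+1}$. Apply the lemma with $a=1$ if $w(V_1\setminus U_m)\ge x$, and with $a=2$ otherwise.

The value $w(V_1\setminus U_m)$ moves in the direction of $x$ by at most $\delta W\le\err(G)$, so the result is admissible. On the rings, only whole segments are recolored, and two neighboring segments merge. This contradicts minimality. Hence $a_j$ grows by a factor of $1+\theta$ every $M+1$ rings. As $a_m\le W$, this is impossible for a suitable $f=O(M^3\lambda)$.

\textbf{Coloring the center.}
We have shown that $a_{\ell+2}\le2$. Give color $2$ to $U_{\ell+1}$ and to all vertices of color $1$ that it cuts off from $r_1$ in their class. Color $2$ stays connected because it already met $C_{\ell+1}$. Color $1$ has at most one segment on $C_{\ell+2}$, so only vertices inside that ring change. Extending to $G$ gives a feasible bipartition in which $\Delta_\ell$ has color $2$. Its error is at most $\err(G)+w(\Delta_m\setminus\Delta_\ell)$.
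\end{proof}

We may have to contract many nests. To pay for them, we use the potential
\[
\Phi(G)=\sum_{v\in V(G)}w(v)\log_2\frac{W}{w(v)}.
\]
It lies between $0$ and $\lambda W$ and never increases under contraction.

\begin{proposition}\label{pr:nest}
There is a small $m$ such that, given a nest with rings $C_0,\dots,C_m$ in a tame graph, one can find in polynomial time a connected subset of its body with at least two vertices whose contraction preserves tameness and increases $\err$ by at most $\delta/\lambda$ times the decrease of $\Phi$.
\end{proposition}
\begin{proof}
Let $\beta=\delta/\lambda$ and $D_k=\Delta_{1+kf}$. Let $y_k$ be the weight of $D_k$ without a heaviest vertex. Every other vertex has at most half the weight of $D_k$, so contracting $D_k$ decreases $\Phi$ by at least $y_k$. By Lemma~\ref{le:nest}, it suffices to find $k$ with $w(D_{k+1}\setminus D_k)\le\beta y_k$.

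Suppose that this fails for $k$. If a heaviest vertex of $D_{k+1}$ lies in $D_k$, then $y_{k+1}\ge(1+\beta)y_k$. Otherwise, $y_{k+1}\ge w(D_k)$ and $w(D_{k+1})\ge(1+\beta)y_k$. Either way, the product $y_kw(D_k)$ grows by a factor of at least $1+\beta$. It lies between $1$ and $W^2$, so some $k=O(\lambda/\beta)$ works.
\end{proof}

\section{Switchboards}\label{sec:board}

We now turn to regions in which the colors can pass each other. A \emph{switchboard}, or \emph{board}, in a vertex set $H$ is a model of a rectangular grid in $G[H]$ with one additional property. Calling its branch sets \emph{cells}, we require that either all cells are pairwise adjacent, or some vertex of $G$ outside the cells is adjacent to all of them. In the first case the board is \emph{complete}. In the second case we fix such a vertex and call it the \emph{hub}. Rows and columns of cells are \emph{lines}.

The board is \emph{$(L,N_1)$-loaded} if it has at least $N_1$ rows and at least $N_1$ columns, and the cells outside any $L$ rows weigh at least $w(H)/8$.

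\subsection{Contracting Loaded Boards}

A board provides shortcuts for the paths that connect the terminals. However, a shortcut may cut off much more weight than the board contains. We therefore treat many boards at once and bound their combined loss.

\begin{proposition}\label{pr:board}
There are small $L$ and $N_1$ with the following property. Let $G$ be tame, and consider disjoint terminal-free sets $H$, each with an $(L,N_1)$-loaded board, such that no hub lies in a cell of any board. Then one can select cells of total weight at least $w(H)/16$ in each $H$ such that contracting every selected cell preserves tameness and increases $\err$ by at most $\delta W/(12\lambda)$ in total.
\end{proposition}
\begin{proof}
Fix a feasible bipartition $(V_1,V_2)$ closest to the target. Join each terminal of color $i$ to $r_i$ by a path in $V_i$. These at most $K$ paths are the \emph{strands}. We will replace portions of them by shortcuts, so that they become walks with unchanged ends. Strands of the same color may overlap.

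Every hub keeps its color from $(V_1,V_2)$. Let $O_i$ consist of the hubs of color $i$ and the vertices on strands of color $i$. We maintain $O_1\cap O_2=\emptyset$. Let $A_i$ be the component of $G-O_{3-i}$ containing $r_i$. Initially, $V_i\subseteq A_i$. Our aim is to make the strands avoid many cells while losing little weight from $A_1$ and $A_2$.

We proceed in at most $\rho=O(K\lambda^2)$ rounds, where the bound on $\rho$ proved below does not depend on the other parameters. Put
\[
\Lambda=200\rho K\lambda^2\qquad\text{and}\qquad g=4K^2\Lambda .
\]

A \emph{position} is an occurrence of a vertex on an initial strand that has not yet been cut out. Occurrences on shortcuts are not positions. Every board has on every strand a \emph{span}, which is an interval of positions and initially the whole strand. Its lines are \emph{clean} or \emph{dirty}, and initially clean. A cell is \emph{dead} if both its lines are dirty. We maintain the following invariant.
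\begin{itemize}
\item[(I)] If a position lies in a cell of a board but outside that board's span on its strand, then the cell is dead.
\end{itemize}
To \emph{retire} positions from a span, we remove them from it and make both lines of every cell of its board that they meet dirty. This preserves (I). A board is \emph{finished} when all its spans are empty. Between rounds, shortcuts use only hubs and cells of finished boards.

\textbf{Step 1: Trimming spans.}
At the start of a round, let $u$ boards be unfinished. Each nonempty span distributes one unit of mass evenly over its positions. Denote the resulting measure by $\mu$ and keep it fixed during the round.

A span that meets at least $2g$ clean lines of its board has two \emph{probes}: its shortest prefix and its shortest suffix that do so. Each probe meets at most $2g+1$ clean lines. Apply the following rules exhaustively. If a nonempty span has no probes, retire all of it. If a probe has at least a third of the mass of its span, retire the probe.

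The mass of a nonempty span lies between $1/W$ and $W$, so each span is trimmed $O(\lambda)$ times per round. Including one final pair of probes per span, a board thus acquires $O(\rho K\lambda g)$ dirty lines over all rounds. Let $L$ exceed this bound by $K$, and put $N_1=2g(L+1)$.

\textbf{Step 2: Choosing boards.}
Call one of the $u$ boards \emph{intact} if each of its spans kept at least half its positions in Step~1. If at most $u/2$ boards are intact, end the round.

Otherwise, say that two intact boards \emph{conflict} if their spans on some strand intersect. A board \emph{dominates} the other if its span on such a strand has at least as much mass. In every conflicting pair, one board dominates the other. By counting, some board therefore dominates at least half of those with which it conflicts. Choose it, discard it and all conflicting boards, and repeat. The chosen boards do not conflict, and, counting themselves, they dominate at least $u/4$ boards.

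Let $I$ be a span of a chosen board. The spans of intact boards that meet $I$ and have mass at most $\mu(I)$ are covered by $I$ and two of them. Each contributed mass at least $1/2$ to this union, so there are at most $6\mu(I)$ of them. Hence the spans of the chosen boards have total mass at least $u/24$. The positions strictly between their probes have mass at least $u/72$.

\textbf{Step 3: Building ports.}
Fix a chosen board. By the choice of $N_1$, it has $2g$ consecutive rows and $2g$ consecutive columns that are clean and missed by its probes. Let $Q$ be the lower right $g\times g$ quarter of their intersection.

We claim that the grid contains disjoint paths of cells that are not dead, with $2K\Lambda$ paths starting at cells met by each probe, such that each path meets $Q$ only in its last cell, which is in the top row of $Q$. To see this, add $2K\Lambda$ sources per probe, adjacent to the cells that the probe meets. There are at most $g$ sources. Any smaller set of vertices misses a source, a clean line met by its probe, one of the upper $g$ rows, one of the left $g$ columns, and one of the right $g$ columns. These lines contain a suitable path from that source to $Q$. Menger's theorem proves the claim.

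A \emph{port} is the union of the cells on one of these paths. Order its vertices so that its cell in $Q$ comes first and every initial segment is connected.

In each probe, we now grow a \emph{leg}, one position at a time, from the corresponding end of the span. The \emph{stub} of a port is its longest initial segment that avoids all legs of this board. Whenever a leg enters a stub, the stub shrinks and that leg becomes the sole \emph{owner} of the port. As long as some leg owns fewer than $\Lambda$ ports, extend it. This is possible within its probe: if the leg filled the probe, then at least $2K\Lambda$ ports would be owned, whereas the at most $2K$ legs own fewer. In the end, every leg owns exactly $\Lambda$ ports and is adjacent to their stubs.

Do this for all chosen boards. In each of their nonempty spans, cut out the portion of the strand between the two legs. Let $O_i^-\subseteq O_i$ consist of the hubs of color $i$ and what remains of the strands of color $i$.

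The \emph{atoms} of a chosen board are its stubs and the remaining cells of $Q$. Their union is connected. It avoids $O_1^-\cup O_2^-$, by the definition of stubs and by (I).

\textbf{Step 4: Inserting shortcuts.}
In each chosen board, select one owned port for every leg and one row of $Q$ other than the top row. We reconnect each cut strand by leaving one leg for its selected stub and returning through the selected stub of the other leg. The two stubs are joined as follows.
\begin{itemize}
\item In a complete board, they are adjacent.
\item If the board has a hub of the strand's color, we go through the hub.
\item Otherwise, we follow their columns of $Q$ to the selected row and go along that row.
\end{itemize}
The two colors use different atoms, so the new sets $O_1$ and $O_2$ are disjoint. We retire the remaining positions in the spans of the chosen boards, which finishes these boards.

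In each board, the atoms not used by color $3-i$ lie in one component of $G-O_{3-i}$. In a complete board, they are pairwise adjacent. If the hub has color $i$, they are all adjacent to it. If the hub has color $3-i$, that color uses only stubs, and the other atoms are connected through $Q$.

It remains to make the selections. For each color $i$, take the component of $G-O^-_{3-i}$ containing $r_i$. It contains the old set $A_i$, and it contains either all or none of the atoms of a chosen board. Contract the atoms of each such board to a single node and take a spanning tree rooted at $r_i$. At each contracted node, \emph{protect} the atom at which the parent edge ends and the atom at which the edge to a heaviest child subtree ends. Over both colors, at most four atoms per board are protected.

The options for a leg are its $\Lambda$ ports, each together with its column of $Q$. The options for the row are any $\Lambda$ rows of $Q$ below the top. In both cases, the options are disjoint sets of cells. Discard those that weigh more than $4w(H)/\Lambda$ or contain a protected atom. At least $\Lambda/2$ remain, and we select one uniformly at random. Every atom is then used with probability at most $4/\Lambda$, and protected atoms are never used.

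The tree path from a vertex $v$ to $r_i$ has at most $\lambda$ edges that come from a child whose subtree is not the chosen heaviest one, since the subtree weight at least doubles at each such edge. Thus $v$ belongs to the new $A_i$ unless one of at most $\lambda+1$ unprotected atoms is used: its own atom, or an atom at which such an edge ends. By averaging, some selection loses total weight at most $8(\lambda+1)W/\Lambda$ from $A_1$ and $A_2$. We take this selection and end the round.

\textbf{Number of rounds.}
Let $\Psi$ be the sum, over all spans $I$, of $1+\frac12+\dots+\frac1{|I|}$, where empty spans contribute zero. Then $u\le\Psi\le uK(\lambda+1)$. A span that loses a fraction $\alpha$ of its positions decreases $\Psi$ by at least $\alpha$.

If a round ends early in Step~2, then $\Psi$ decreases by at least $u/4$. Otherwise, it decreases by at least the mass of the positions cut out, which is at least $u/72$. Each round therefore multiplies $\Psi$ by at most $1-1/(72K(\lambda+1))$. All boards are finished after $\rho=O(K\lambda^2)$ rounds, and the total loss is at most
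\[
\frac{8\rho(\lambda+1)W}{\Lambda}\le\eta:=\frac{\delta W}{12\lambda}.
\]

\textbf{Selecting the cells.}
The final strands meet a board only in dead cells and in the options selected when it was chosen, if it ever was. These options weigh at most $4(2K+1)w(H)/\Lambda\le w(H)/16$.

At most $K$ cells of a board have a shadow heavier than $\delta W$. Indeed, after deleting a cell $B$, all other cells lie in one component. This component lacks a terminal for at most one $B$, because every path from a terminal must then enter the board through $B$. For the remaining cells, the shadow of $B$ consists of $B$ and vertices whose paths can enter the board only through $B$. These shadows are disjoint, so at most $1/\delta$ of them are too heavy.

Discard the rows containing these at most $K$ cells, all dirty rows, and all other cells met by strands. As the board is loaded, the remaining cells weigh at least $w(H)/16$. Contracting them, in all boards, preserves tameness.

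In the contracted graph, apply Lemma~\ref{le:sweep} with $X_i$ the union of the strands of color $i$. We have $w(Y_i)\ge w(A_i)\ge w(V_i)-\eta$. The weight of color $1$ thus starts at no more than $w(V_1)+\eta$, ends at no less than $w(V_1)-\eta$, and grows in steps of at most $\delta W$. One of these feasible bipartitions has error at most $\max\{\delta W,|w(V_1)-x|+\eta\}$.
\end{proof}

\subsection{Loading a Board}

An $N\times N$ board in $H$ is \emph{$\sigma$-central} if, for every $X\subseteq H$ with $|X|\le\sigma$, some component of $G[H]-X$ weighs more than $w(H)/2$ and contains a whole row. Such a board can collect weight from the rest of $H$. Put
\[
\gamma=\frac1{24L},\qquad\sigma=\frac{15(\lambda+1)}{\gamma},\qquad N=\sigma^2+\frac{10N_1}{\gamma}.
\]

\begin{lemma}\label{le:load}
A $\sigma$-central $N\times N$ board in $H$ can be turned in polynomial time into an $(L,N_1)$-loaded board in $H$ with the same hub, if any.
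\end{lemma}
\begin{proof}
Work in $G[H]$ without the hub. Place one sink in each diagonal cell, and give each vertex $v$ supply $w(v)$ and capacity $w(H)/(2\sigma)$. A cut containing at least $\sigma$ vertices has capacity at least $w(H)/2$. By centrality, a cut with fewer vertices must contain supplies of more than $w(H)/2$. Hence a flow of value $w(H)/2$ exists.

Scale the routed supplies to demands $d(v)\le2w(v)/w(H)$ of total $1$. Fact~\ref{f:flow} gives a forest in which each tree has demand at most $\tau=(\lambda+1)/\sigma=\gamma/15$. The \emph{route} of $v$ is its path to its root, stopped as soon as it has met $1/\gamma$ rows or $1/\gamma$ columns.

After possibly transposing the board, routes of total demand at least $1/2$ meet $1/\gamma$ rows or reach their root. Among $10/\gamma$ disjoint ranges of $N_1$ consecutive columns, one is met by routes of total demand at most $1/10$. Call this range the \emph{core}. Keep the routes that avoid the core and either meet $1/\gamma$ rows or reach their root. Their demand is at least $2/5$.

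Order the vertices of each row so that its core cells come first and every initial segment is connected. For each row we maintain an initial segment, at first the whole row. A kept route is \emph{absorbed} by the first segment that it meets, if any. While some segment absorbs more than $\gamma+\tau$, remove its last vertex.

All routes through one vertex belong to one tree, so the shortened segment still absorbs more than $\gamma$. No other segment loses demand, and no core vertex is removed. Consequently, fewer than $1/\gamma$ rows are ever shortened. A kept route that is not absorbed in the end must terminate at the sink of a shortened row. Such routes have demand at most $\tau/\gamma=1/15$. Thus at least $1/3$ is absorbed, and at most $2\gamma$ by each row.

Add to each segment the routes that it absorbs, up to their first contact. The resulting connected sets are disjoint, because two routes that meet continue together. Distribute each set connectedly among the core cells of its row. The enlarged core is a board. Outside any $L$ rows, it has demand at least $1/3-2\gamma L=1/4$, and hence weight at least $w(H)/8$.
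\end{proof}

\section{The Approximation Scheme}\label{sec:alg}

\subsection{Finding a Nest or a Board}

A \emph{balanced separator} of $H$ is a set $X\subseteq H$ such that every component of $G[H]-X$ weighs at most $w(H)/2$. In our recursion, $\partial H$ can be larger than the separators that we allow. A nest must avoid the neighbors of all vertices in $\partial H$, and this is why we need the linear dependence on $k$ in Fact~\ref{f:grid}.

\begin{proposition}\label{pr:find}
There is a small $p$ with the following property. Let $H$ be a connected terminal-free set with $|\partial H|\le K+12\lambda(p+N^2)$ and no balanced separator of size at most $p$. In time $2^{(K\lambda)^{O(1)}}$, and inspecting only $G[H\cup\partial H]$, one can find either a nest with rings $C_0,\dots,C_m$ and body in $H$, or a $\sigma$-central $N\times N$ board in $H$.
\end{proposition}
\begin{proof}
We take $p>\sigma$ and identify $H$ with $G[H]$. For $|X|\le p$, let $\heavy(X)$ be the unique component of $H-X$ of weight more than $w(H)/2$.

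\textbf{A well-linked set.}
Choose $Z$ with $|Z|\le p$ so that $\heavy(Z)$ has as few vertices as possible. If $|X|<p$, then $\heavy(X)$ meets $Z$. Otherwise, it would lie in $\heavy(Z)$, and adding one of its vertices to $X$ would give a better choice. In particular, $|Z|=p$. Applying this observation to $X\cup(Z\cap\heavy(X))$ gives
\begin{equation}\label{eq:z}
|Z\setminus\heavy(X)|\le|X|\qquad\text{whenever }|X|\le p.
\end{equation}
By Menger's theorem, $Z$ is well-linked. Delete edges as long as $Z$ stays well-linked, testing all at most $3^p$ pairs of subsets each time. Call the resulting graph $H'$. It has the following property.
\begin{itemize}
\item[$(*)$] If $(U,U')$ is a separation of $H'$ of order at most $k$ with $Z\subseteq U$, then no member of a bramble of $H'$ of order more than $2k+1$ lies in $U'\setminus U$.
\end{itemize}

To prove this, fix the bramble and take a counterexample with $U'$ minimal. There is an edge $e$ in $H'[U']$. By minimality of $H'$, some two subsets of $Z$ are joined by a full set of disjoint paths in $H'$ but not in $H'-e$. The maximal subpaths inside $H'[U']$ join a set $Y_1\subseteq U\cap U'$ to an equally large set $Y_2\subseteq U\cap U'$. Any $|Y_1|$ disjoint $Y_1$--$Y_2$ paths in $H'[U']-e$ could replace them. Hence $H'[U']-e$ has a separation $(P_1,P_2)$ of order less than $|Y_1|$ with $Y_i\subseteq P_i$, and $e=v_1v_2$ with $v_i\in P_i\setminus P_{3-i}$.

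Some bramble member avoids $(U\cap U')\cup(P_1\cap P_2)\cup\{v_1,v_2\}$. It touches the member in $U'\setminus U$, so it lies there too. By symmetry, assume that it lies in $P_2$. Then $(U\cup P_1\cup\{v_2\},P_2)$ is a separation of order at most $(k-|Y_1|)+(|Y_1|-1)+1=k$. It is a smaller counterexample, which proves $(*)$.

Applying $(*)$ to $(Z,V(H'))$ shows that $H'$ has treewidth at most $2p$. Its treewidth is also $\Omega(p)$, as $Z$ is well-linked.

\textbf{Centrality.}
Let $|X|\le\sigma$. By \eqref{eq:z}, the separation $(\heavy(X)\cup X\cup Z,\ H\setminus\heavy(X))$ has order at most $2\sigma$. By $(*)$, every bramble of $H'$ of order more than $4\sigma+1$ has a member in $\heavy(X)$. All its members that avoid $X$ then lie there.

It follows that a model of $K_{N^2}$ in $H'$, arranged as a board, is $\sigma$-central. Next, consider a wall of $H'$ with at least $N$ horizontal paths. The unions of a horizontal and a vertical path form a bramble, so at most $\sigma^2$ crossings are not contained in $\heavy(X)$. An $N\times N$ board in $H$ with a crossing in every cell has a row that avoids $X$. As $N>\sigma^2$, this row lies in $\heavy(X)$. Such a board is therefore also $\sigma$-central.

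\textbf{A flat wall.}
Put $t=N^2$, $b=K+12\lambda(p+N^2)+12288t^{24}$, and $r=\lceil c(m+N)N^2\sqrt b\,\rceil$ for a sufficiently large constant $c$. Let $R$ be as in Fact~\ref{f:flat}. The bound of Fact~\ref{f:grid} for $k=2R$ is at most $\sqrt p$ times a small number independent of $p$. Thus, for a suitable small $p$, the graph $H'$ has a model of $K_t$ or of the $2R\times2R$ grid. Since its treewidth is at most $2p$, dynamic programming finds one within the time bound~\cite{adfst}.

In the first case we are done. In the second case, apply Fact~\ref{f:flat} in $H$ to an $R$-wall of $H'$. A resulting model of $K_t$ is a central board. So assume that we obtain $A$ and a flat $r$-wall, certified by $(X,Y)$ and $H_0$. Extend the grid model of this wall to a partition of $Y$ into connected branch sets.

Choose a square array of subwalls of side $O(m)$, called \emph{blocks}, each containing $m+3$ disjoint concentric cycles. Keep at least $N+4$ rows and columns between blocks and between each block and the outer cycle. For large $c$, there is room for more than $K+bN^4$ blocks. By (F2), each block provides rings $C_0,\dots,C_m$ in $H_0$, with two further cycles around them. Shrink the rings to satisfy (N3), and define the body as for a nest.

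Every path in $H[Y]$ from a body to $X\cap Y$ meets its block, while the wall without that block is connected to $X\cap Y$. Hence a branch set that meets a body also meets its block. In particular, the bodies are disjoint, and at most $K$ of them weigh more than $\delta W$. If one of the others has no neighbor in $A\cup\partial H$, then (F1) shows that it is the body of a nest.

Otherwise, some $z\in A\cup\partial H$ is adjacent to $N^4$ bodies. Their blocks occupy $N^2$ distinct rows or columns of the array, say columns. This gives $N^2$ branch sets adjacent to $z$, with at least $N$ grid columns between any two. Number them from left to right.

Run $N$ disjoint paths from left to right through the grid so that they occupy $N$ consecutive rows in the column of each numbered branch set. The gaps leave room to shift this bundle up or down in between. We can thus let path $i$ pass through branch set $(j-1)N+i$ for all $i,j\in[N]$. Cutting the paths after every $N$th numbered column yields an $N\times N$ board with hub $z$; compare~\cite{dfht}. Every cell contains a crossing, so the board is central.
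\end{proof}

\subsection{The Algorithm}

We can now combine the two kinds of contraction.

\begin{proof}[Proof of Theorem~\ref{th:main}]
After preprocessing, call the following procedure on every component $H$ of the graph without its terminals.
\begin{enumerate}
\item If $H$ has a balanced separator of size at most $p$, let $S_H$ be one and go to step~4.
\item Apply Proposition~\ref{pr:find}. If it returns a nest, contract the set given by Proposition~\ref{pr:nest} and return to step~1.
\item Otherwise, load the board by Lemma~\ref{le:load}. Branch over all sets of its cells of total weight at least $w(H)/16$. In each branch, contract each of these cells and let $S_H$ be the resulting vertices.
\item Recurse on the components of $H\setminus S_H$.
\end{enumerate}
Each recursive call has at most $15/16$ of the weight of its parent, so there are at most $12\lambda$ levels. The set $\partial H$ consists of terminals and vertices from the sets $S_{H'}$ of ancestor calls. It therefore satisfies the bound in Proposition~\ref{pr:find}. A call inspects only $H\cup\partial H$ and contracts only inside $H$, so calls on different components are independent.

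Each call returns a table indexed by a coloring of $\partial H$, a partition of $\partial H$, and an integer $y\le W$. An entry records whether some choices in this call and its descendants, together with a coloring of the contracted set $H$, satisfy three conditions:
\begin{itemize}
\item color $1$ has weight $y$ in $H$;
\item every monochromatic component of $G[H\cup\partial H]$ meets $\partial H$;
\item these components induce the given partition of $\partial H$.
\end{itemize}
We store a witness for each positive entry. To compute the table for one branch, enumerate the colorings of $S_H\cup\partial H$ and combine the tables of the children one at a time, adding weights and joining partitions. Then take the union over all branches. At the top, combine the tables over all colorings of the terminals, and keep the entries in which each color $i$ is connected and contains $r_i$. This lists a bipartition for every weight attainable under some combination of choices.

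For the running time, there are at most $(W2^{N^2})^{O(\lambda)}$ calls. Each repeats step~2 at most $n$ times, finds separators by enumeration, and has a table with $2^{(K\lambda)^{O(1)}}$ entries. Since $K=O(1/\varepsilon)$ and $\lambda=O(\log(n/\varepsilon))$, the bound follows.

For correctness, fix a target bipartition and make the choices level by level. On each level, first perform the nest contractions of all calls. Then apply Proposition~\ref{pr:board} to all calls that reached step~3, and follow the branches that it selects. Its assumption on hubs holds because the hub for $H$ lies in $H\cup\partial H$, which avoids the sets of the other calls on this level.

The graph stays tame throughout. All nest contractions together increase $\err$ by at most $(\delta/\lambda)\cdot\lambda W=\delta W$. All board contractions together increase it by at most $12\lambda\cdot\delta W/(12\lambda)=\delta W$. The final graph thus has a feasible bipartition within $3\delta W$ of the target, and the list contains a bipartition of the same weight.
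\end{proof}

\section{Balanced Partitions and Winner Determination}\label{sec:win}

We first turn the additive guarantee into a multiplicative one.

\begin{corollary}\label{co:bcp}
For connected undirected graphs with nonnegative vertex weights, maximizing the lighter part and minimizing the heavier part of a connected bipartition both admit a $(1+\varepsilon)$-approximation within the time bound of Theorem~\ref{th:main}. Neither problem is APX-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.
\end{corollary}
\begin{proof}
Let $W$ be the total weight. Apply Theorem~\ref{th:main} to every edge $r_1r_2$, one of which crosses an optimal bipartition. The min-max optimum is at least $W/2$, so an additive guarantee suffices.

For max-min, consider the block containing this edge, with weights accumulated as in Section~\ref{sec:setup}. If one of its vertices weighs at least $W/2$, then separating that vertex from the rest of the block is optimal, and we try this solution too. Otherwise, the block is $2$-connected. Lemma~\ref{le:sweep}, with terminals $r_1,r_2$ and $X_i=\{r_i\}$, then passes the value $W/2$ in steps of less than $W/2$. The optimum is therefore at least $W/4$, and rescaling $\varepsilon$ gives the ratio.

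Finally, an APX-hard problem is NP-hard to approximate within some constant factor.
\end{proof}

We now return to the question from the introduction. The first part of the next theorem gives an approximate solution to \textsc{Equal Power Delegation}.

\begin{theorem}\label{th:win}
For a reciprocal election graph with $n$ agents, the following can be computed in time $2^{(\log n/\varepsilon)^{O(1)}}$.
\begin{enumerate}
\item With two alternatives, a list of delegations that approximates the vote counts of every delegation up to $\varepsilon n$.
\item With three alternatives, a delegation in which the lead of a given alternative $s$ is at most $\varepsilon n$ below its largest possible lead.
\end{enumerate}
In particular, with three alternatives we find a winning delegation whenever $s$ can lead by $\varepsilon n$.
\end{theorem}
\begin{proof}
\textbf{Two alternatives.}
Merge alternative $i$ and its direct voters into a vertex $r_i$, weighted by the number of these voters. Give every other agent weight one, forget the directions of arcs, and add the edge $r_1r_2$. Every delegation induces a connected bipartition whose weights are the vote counts. Conversely, orient spanning trees of the parts of such a bipartition towards $r_1$ and $r_2$. By reciprocity, this gives a delegation. Theorem~\ref{th:main} applies.

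\textbf{Three alternatives.}
Agents that cannot reach $s$ have no arc to an agent that can. Together with the two opponents, they form a reciprocal election graph, to which every delegation restricts. All other agents can vote for $s$ simultaneously, as observed in~\cite{bbrt}, and this never decreases the lead of $s$. It remains to minimize the larger vote count of the two opponents, which the first part does up to $\varepsilon n$.
\end{proof}

Reciprocity cannot be dropped. This follows from the directed two disjoint paths problem, which is also the starting point of the hardness results in~\cite{cklrsv,golz}.

\begin{proposition}\label{pr:hard}
For general election graphs with three alternatives and $n$ agents, it is NP-hard to distinguish whether a given alternative $s$ can lead by at least $n/40$ or cannot win at all.
\end{proposition}
\begin{proof}
It is NP-hard to decide whether a digraph with $k$ vertices has disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$~\cite{fhw}. Delete the arcs leaving $b_1$ and $b_2$, and all vertices that reach neither of them. We may assume that $a_1$ and $a_2$ remain. Let $b_i$ vote directly for an alternative $t_i$. Give each of $a_1,b_2$ exactly $4k$ new agents that approve only it, and each of $a_2,b_1$ exactly $8k$. Add $14k$ direct voters for $s$. Then $n\le40k$.

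If the paths exist, they extend to a delegation in which both opponents have at most $13k$ votes, so $s$ leads by at least $k$. Otherwise, no delegation lets $a_1$ vote for $t_1$ and $a_2$ for $t_2$. In each of the three remaining combinations, an opponent has at least $16k$ votes.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the weights of connected bipartitions of an undirected graph can be approximated to any constant fraction of the total weight in quasi-polynomial time. For reciprocal elections with three alternatives, this decides whether an alternative can win unless its largest possible lead is close to zero. The exponents in our running time are very large, so the result concerns approximability and does not give a practical method. Three questions remain.

First, is there a polynomial-time approximation scheme? Our separators have polylogarithmic size, and we branch on each of logarithmically many levels. Both would have to be improved.

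Second, what happens for a fixed number of parts larger than two, and hence for four or more alternatives? Lemmas~\ref{le:sweep} and~\ref{le:comb} and the shortcuts through boards with a hub all use that there are only two colors.

Third, which elections with one-way approvals still admit such a scheme? The number of approvals that are not returned is a natural parameter between Theorem~\ref{th:win} and Proposition~\ref{pr:hard}.

\end{document}
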